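# A Bernstein–von Mises Theorem for Regenerative Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric Bayesian inference for the steady state of a queueing system from observed inter-arrival and service times. Earlier proofs of posterior normality differentiate an explicit formula for the steady state. We show that no formula is needed, and that the steady state need not even depend continuously on the input laws. For any regenerative system, a second moment condition on the cycle yields a Bernstein–von Mises theorem, uniformly over every Donsker class of cycle functionals. This gives asymptotically exact credible bands for stationary distributions in single-server queues under any work-conserving discipline, in GI/G/s queues and in tandem networks. Apart from stability, the true input laws need only a finite variance of the service times, which is necessary already for M/G/1.

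## 1 Introduction

Inter-arrival and service times are easy to record, whereas the quantities of interest in a queue belong to its steady state. The Bayesian approach is to form a posterior for each input distribution and push it through the system. Parametric versions were developed by Armero and Bayarri (1994) and Ausín et al. (2004), among others. Conti (1999) gave a nonparametric large sample theory for the Geo/G/1 queue.

Von Rohrscheidt and Wichelhaus (2017) treated the M/G/1 queue with Gamma and beta-Stacy priors. From the Pollaczek–Khinchine formula and a theorem of Kim and Lee (2004), they derived posterior normality of the Laplace transform of the waiting time for bounded service times. They conclude that one may analyse each observable on its own and combine the results afterwards. This raises the question whether that principle belongs to the Pollaczek–Khinchine formula or to queueing systems in general. For several servers, networks and most disciplines, there is no formula to differentiate.

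On the frequentist side, Pitts (1994) proved a functional limit theorem for the first-come-first-served (FCFS) GI/G/1 queue by differentiating the waiting time functional. Chen et al. (2024) obtained confidence bands for arbitrary measurable simulation models with a fixed finite horizon. Xie et al. (2021) proved consistency of nonparametric credible intervals for simulation output.

The closest work is the preprint *Statistical Inference for Markov Chains with Known Structure* (arXiv:2612.43484). Its Theorem 4 is a central limit theorem for the plug-in estimator of a fixed equilibrium expectation. It truncates a regeneration cycle at $o(\sqrt n)$ steps to obtain a V-statistic of growing order. For the single-server queue it requires a third moment of the service time. We also truncate cycles at this scale.

The aim of this paper is to establish the composition principle for regenerative systems in general. Theorem 5.5 gives posterior normality and the matching limit of the plug-in estimator, over every Donsker class and under second moments. It also gives an exact criterion: all characteristics have the expected first-order expansion if and only if a single one, the mean of their envelope, has it. Theorem 5.6 applies this to the queues named in the abstract, including multi-server queues that never empty. For cycles of length one, the result reduces to the limit theorem for the Bayesian bootstrap (Lo, 1987; Præstgaard and Wellner, 1993).

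The main tool is a maximal inequality for weighted U-processes whose order is a stopping time. For fixed order, such inequalities follow by averaging over disjoint blocks of observations (Hoeffding, 1963; Arcones and Giné, 1993). Here blocks of fixed length waste most of the sample, and the product of the posterior weights in a block has exponentially growing variance. We overcome both problems by a rejection scheme that extracts a number of independent cycles proportional to $n$.

Section 2 describes the models and Section 3 the priors and estimators. Section 4 controls the moments of a cycle under the posterior. Section 5 proves posterior normality.

## 2 The Queueing Model

A system is driven by i.i.d. inputs $\xi_1,\xi_2,\dots$ with values in a Polish space. We write $E_R$ for expectation when their law is $R$. The true law is $P$, and $\|\cdot\|$ is the $L^2$ norm under $P$.

Let $\tau\ge1$ be a stopping time of the inputs. A *cycle functional* is a measurable function $Y$ of the input sequence such that $Y^{[d]}:=Y1\{\tau=d\}$ depends only on $\xi_1,\dots,\xi_d$, for each $d$. In a regenerative system, steady-state characteristics are ratios of expectations of cycle functionals. For a stopping time $\sigma$ with finite second moment, Wald's identities give
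$$E_R\sum_{k\le\sigma}g(\xi_k)=E_R\sigma\cdot Rg,\qquad E_R\Big(\sum_{k\le\sigma}g(\xi_k)\Big)^2\le4E_R\sigma^2\cdot Rg^2. \tag{1}$$

The general theorem uses no further structure. In the applications, $\xi_k$ contains the time $A_k$ between arrivals $k$ and $k+1$ and the service requirement $S_k$ of customer $k$. All these times are positive and independent. We consider three models.

- **(Q1)** One server with $E_PS<E_PA$. The discipline is any measurable work-conserving rule with no memory of earlier busy periods. It may use further inputs of known law. The output $W_k\in\mathbb R^{d_0}$ is any measurable characteristic of customer $k$ determined within that customer's busy period.
- **(Q2)** There are $s$ parallel servers, service is FCFS, and $E_PS<sE_PA$.
- **(Q3)** There are $s$ FCFS single-server stations in series, $S=(S^1,\dots,S^s)$, and $\max_iE_PS^i<E_PA$.

Model (Q1) includes processor sharing, shortest remaining processing time and size-based priorities.

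The *state at time $k$* lists, just before arrival $k+1$, the time each server or station needs to finish with the customers present. In (Q2) and (Q3), $W_k\in\mathbb R^{d_0}$ is any measurable function of $\xi_k$ and the state at time $k-1$, such as the waiting or sojourn time. Let $V_k$ be the largest coordinate of the state, and let $|S|$ be a customer's total service time. Then $V_{k+1}\le V_k+|S_{k+1}|$.

The next lemma records two standard ideas: the saturation bound of Baccelli and Foss (1995) and renovation (see Asmussen, 2003, Chapter XII).

**Lemma 2.1.** *In (Q1)–(Q3) there are integers $b\ge1$ and $\ell>m\ge0$, a number $K_0$, an open set $\mathcal O$ with $P(\mathcal O)>0$, and a continuous function $0\le C(S_1,\dots,S_b)\le\sum_{j\le b}|S_j|$ with the following properties.*

*(i) $E_PC<E_P\min(K_0,A_1+\dots+A_b)$, and if $V_k>K_0$ then*
$$V_{k+b}\le V_k+C(S_{k+1},\dots,S_{k+b})-\min(K_0,A_{k+1}+\dots+A_{k+b}).$$

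*(ii) If $V_k\le K_0$ and $\xi_{k+1},\dots,\xi_{k+\ell}\in\mathcal O$, then the state at time $k+\ell$ is the one produced from an empty system by the last $m$ of these inputs.*

*Proof.* (i) Let $C$ be the time needed to clear $b$ customers who arrive together at an empty system. Then
$$V_{k+b}\le(V_k-A_{k+1}-\dots-A_{k+b})^++C.$$
Indeed, clearing times are nondecreasing in arrival times, and we may postpone the $b$ arrivals until all have occurred and the old work is finished.

In (Q1) take $b=1$. In (Q2), $C\le\sum_jS_j/s+\max_jS_j$. In (Q3), $C$ is the largest sum along a monotone path in the array $(S_j^i)$, so
$$C\le(b+s)\max_iE_PS^i+2\sum_i\max_{j\le b}\Big|\sum_{l\le j}(S_l^i-E_PS^i)\Big|.$$
The last term in each of these two bounds has expectation $o(b)$. Hence $E_PC<bE_PA$ for large $b$, and it remains to take $K_0$ large.

(ii) Number the new customers $1,\dots,\ell$. In (Q1) take $\mathcal O=\{A>S+\epsilon\}$ with $\epsilon$ small, $m=0$ and $\ell>K_0/\epsilon$.

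In (Q2) choose $x<E_PA$ and $\epsilon>0$ with $E_PS<sx-\epsilon$, and put $\mathcal O=\{A>x,\ S<sx-\epsilon\}$. Compare with the queue having $A\equiv x$, $S\equiv sx-\epsilon$ and all initial workloads $K_0$. By monotonicity, customer $j$ waits at most $(K_0-\epsilon\lfloor(j-1)/s\rfloor)^+$. For large $\ell$ the last $s$ customers therefore do not wait, and all but the last $s-1$ have left before the next arrival. Take $m=s-1$.

In (Q3) choose $x<E_PA$ and $\epsilon>0$ with $\max_iE_PS^i<x-\epsilon$, and put $\mathcal O=\{A>x,\ \max_iS^i<x-\epsilon\}$. Each coordinate of the state is the positive part of a maximum over paths of service times minus elapsed time. A path starting at customer $j$ contributes at most $sx-(\ell-j)\epsilon$. A path starting from the old work contributes at most $K_0+sx-\ell\epsilon$. Take $m=\lceil sx/\epsilon\rceil$ and $\ell$ large. ∎

We now define the cycle. Start from an empty system. If one of the first $m$ inputs lies outside $\mathcal O$, put $\tau=m$. Otherwise alternate between

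- a *descent*, which runs blocks of $b$ customers (possibly none) until $V\le K_0$, and
- a *trial* of $\ell$ customers, which succeeds if all its inputs lie in $\mathcal O$.

Let $\tau$ be the end of the first successful trial, and put
$$Y_f=\sum_{m<k\le\tau}f(W_k),\qquad \theta_f(R)=\frac{E_RY_f}{E_RY_1}. \tag{2}$$

By Lemma 2.1(ii), successful trials cut the running system, after an initial delay, into a stationary one-dependent sequence of pieces. Each has the law of $(W_k)_{m<k\le\tau}$ given $\tau>m$. So $\theta_f(R)$ is the long-run average of $f(W_k)$ whenever $0<E_RY_1<\infty$ and $E_RY_{|f|}<\infty$. Taking $f=1\{\cdot\le t\}$ gives the stationary distribution function $F_R(t)$.

## 3 Prior Assignments and Estimators

Write $\xi=(\xi^0,\dots,\xi^r)$ and $P=P^0\otimes\dots\otimes P^r$, with $r\ge1$. For each unknown component we observe an independent sample of size $n$. The priors are independent, and $Q=Q^0\otimes\dots\otimes Q^r$ denotes a posterior draw. The symbols $\mathbb P$, $\mathbb E$, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the joint law of the data and all further randomness.

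### 3.1 Arrival Rate

Component $0$ contains the inputs of known law and, for Poisson arrivals, the inter-arrival time. The rate has true value $\lambda_0$ and a Gamma prior. Let $\lambda$ be a posterior draw and $\hat\lambda$ the posterior mean. Both the law of $\sqrt n(\hat\lambda-\lambda_0)$ and the posterior law of $\sqrt n(\lambda-\hat\lambda)$ tend to $N(0,\lambda_0^2)$.

The law of component $0$ at rate $\lambda$ is $P^0_\lambda=(1+u_\lambda)P^0$, where
$$u_\lambda=(\lambda-\lambda_0)\dot\ell+o(|\lambda-\lambda_0|)\ \text{ in }L^2(P^0),\qquad\dot\ell(A)=\lambda_0^{-1}-A. \tag{3}$$
If arrivals are modelled nonparametrically, all terms involving $\lambda$ below are omitted.

### 3.2 Service Time and Other Input Distributions

For $a\ge1$, let $X_1^a,\dots,X_n^a$ be the data and put
$$B^a=\sum_iw_i^a\delta_{X_i^a},\qquad w_i^a=\eta_i^a\Big/\sum_j\eta_j^a.$$
Either the $\eta_i^a$ are i.i.d. standard exponential and independent of the data, which gives the Bayesian bootstrap, or they all equal one, which gives the empirical measure.

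**Definition 1.** A sequence of random product measures $Q$ is *admissible* if the following hold.

- $Q^0=P^0_\lambda$, where $\lambda-\lambda_0=O_{\mathbb P}(n^{-1/2})$ and $\lambda$ is independent of the other components and their data.
- For $a\ge1$, $Q^a$ can be coupled with $B^a$ so that the total variation and Hellinger distances satisfy
$$d_{TV}(Q^a,B^a)=o_{\mathbb P}(n^{-1/2}),\qquad d_H^2(Q^a,B^a)=O_{\mathbb P}(n^{-1}). \tag{4}$$

For posterior draws we always use exponential $\eta_i^a$. A Dirichlet process posterior on any Polish space satisfies (4), because it is a mixture giving weight $1-O_{\mathbb P}(1/n)$ to $B^a$.

Now consider a beta-Stacy prior with continuous prior guess $H$ on $(0,\infty)$ and positive precision function $c$. We assume:

**(B)** On $\{t\ge 0:P^a[t,\infty)>0\}$ we have $H<1$ and $c\le\bar c<\infty$.

**Proposition 3.1.** *Under (B), the posterior draw $Q^a$ satisfies (4) and converges weakly to $P^a$ in probability. If $H$ and $P^a$ have finite $p$-th moments, then $\int t^p\,dQ^a\to\int t^p\,dP^a$ in probability.*

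*Proof.* Drop the index $a$. Order the data as $X_{(1)}\ge\dots\ge X_{(n)}$, and put
$$\alpha(dt)=c(t)H(dt),\quad\beta=c(1-H),\quad\beta_j=\beta(X_{(j)}),\quad M(t)=\#\{i:X_i\ge t\}.$$
By Hjort (1990) and Walker and Muliere (1997), $Q(t,\infty)$ is the product of $1-v$ over independent hazards $v$ located in $[0,t]$. They are of two kinds:

- a hazard $v_j\sim\mathrm{Beta}(1,\beta_j+j-1)$ at each $X_{(j)}$;
- the points $(t,v)$ of a Poisson process with intensity $v^{-1}(1-v)^{\beta(t)+M(t)-1}\,dv\,\alpha(dt)$.

At tied observations the factors $1-v_j$ multiply to the usual Beta variable.

The Bayesian bootstrap has only hazards $v_j^0\sim\mathrm{Beta}(1,j-1)$, with $v_1^0=1$. Couple the two through i.i.d. standard exponentials $\zeta_j$:
$$1-v_j=e^{-\zeta_j/(\beta_j+j-1)},\qquad1-v_j^0=e^{-\zeta_j/(j-1)}.$$
Write $B=\sum_jw_j\delta_{X_{(j)}}$ and $Q=\sum_jw_j(1+\Delta_j)\delta_{X_{(j)}}+Q_c$, where $Q_c$ is carried by the Poisson points.

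By concavity, $(j-1)/(j-1+\bar c)\le v_j/v_j^0\le1$. Hence
$$-\frac{\bar c}{j-1+\bar c}-\Theta_j\le\Delta_j\le e^{\Xi_1}\Xi_j,\qquad\Xi_j=\bar c\sum_{l>j}\frac{\zeta_l}{(l-1)^2},$$
where $\Theta_j$ is the sum of the Poisson hazards in $[0,X_{(j)}]$.

On that interval $M\ge j$. So, given the data, $\Theta_j$ has mean at most $\bar c/j$ and variance at most $\bar c/j^2$, and it is independent of $w$. Also $\mathbb E\,\Xi_j^4=O(j^{-4})$ and $\mathbb Ew_j^2=O(n^{-2})$. Therefore
$$\sum_jw_j|\Delta_j|=O_{\mathbb P}(n^{-1}\log n),\qquad\sum_jw_j\Delta_j^2=O_{\mathbb P}(n^{-1}). \tag{5}$$

The posterior mean of $Q_c$ is $\bar G(t)\alpha(dt)/(\beta(t)+M(t))$, where $\bar G$ is the posterior mean survival function. If $M(t)=j\ge1$, then
$$\bar G(t)\le\prod_{l>j}\frac{\beta_l+l-1}{\beta_l+l}\le\frac{\bar c+j}{\bar c+n}.$$
For $t>X_{(1)}$ we have $\bar G(t)=\bar G(X_{(1)})(1-H(t))/(1-H(X_{(1)}))$, with $\bar G(X_{(1)})\le\beta_1(\bar c+1)/n$. In both cases,
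$$\mathbb E[Q_c(dt)\mid\text{data}]\le\bar c(\bar c+1)H(dt)/n.$$
Together with (5), this proves (4). Weak convergence follows from that of $B$. Convergence of moments follows from
$$\int_{t>K}t^p\,dQ\le e^{\Xi_1}\int_{t>K}t^p\,dB+O_{\mathbb P}(1/n).\qquad∎$$

**Remark 1.** Some restriction on $c$ is needed. Take $H(t)=1-e^{-t}$ and $c(t)=e^t$, so that $\beta\equiv1$. Let the true survival function be $(1+t)^{-p}$ with $2<p<3$, and put $T=n^\gamma$ with $1/(p+1)<\gamma<1/(2p-2)$.

Without the Poisson hazards, $Q$ would be a Bayesian bootstrap with one extra point at infinity. Thus
$$\int_0^TQ(t,\infty)\,dt\le E_PS-\frac{(1+T)^{1-p}}{p-1}+O_{\mathbb P}(n^{-1/2}).$$
The Poisson hazards bound the posterior mean of $\int_T^\infty Q(t,\infty)\,dt$ by $ye^{-T/(2y)}$, where $y=1+M(T/2)=O_{\mathbb P}(1+nT^{-p})$. This bound is $o_{\mathbb P}(n^{-1/2})$. Hence $\sqrt n(E_QS-E_PS)\to-\infty$ in probability, although $S$ has finite variance.

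### 3.3 Estimators for Queueing Characteristics

Let $\hat P$ be the product of $P^0_{\hat\lambda}$ and the $r$ empirical measures. It is admissible. We estimate $\theta_f(P)$ by $\theta_f(\hat P)$, and the posterior law of this characteristic is the conditional law of $\theta_f(Q)$. Both can be computed by simulating cycles.

Undefined expectations and ratios are given an arbitrary fixed value. Under our assumptions this matters only with probability tending to zero.

## 4 Consistency Results

Let $Z\ge\tau$ be a cycle functional, so that $Z=\infty$ on $\{\tau=\infty\}$. The only form of consistency needed later is that the second moment of $Z$ does not escape to infinity:
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\big(E_Q[Z^2;Z>K]>\epsilon\big)=0\quad\text{for all }\epsilon>0. \tag{S}$$
No rate is involved. We verify (S) for the three queueing models, using $Z_0=\tau+\sum_{k\le\tau}|S_k|$.

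**Proposition 4.1.** *In (Q1)–(Q3), let $p\ge2$ and $E_P|S|^p<\infty$. Then $E_PZ_0^p<\infty$. If $R_n\to P$ weakly and $E_{R_n}|S|^p\to E_P|S|^p$, then*
$$\lim_{K\to\infty}\limsup_nE_{R_n}[Z_0^p;Z_0>K]=0.$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which $Z_0$ is stochastically dominated by one variable in $L^p$. The first assertion is then the case $R_n=P$.

Realize the inputs so that $\xi^{(n)}\to\xi$ almost surely. Then $S^{(n)}\to S$ in $L^p$, and along a subsequence the $L^p$ distances are summable. Take i.i.d. copies of this array and put
$$\bar S=\sup_{n\ge n_0}|S^{(n)}|,\qquad\underline A=\inf_{n\ge n_0}A^{(n)},\qquad\bar C=\sup_{n\ge n_0}C(S_1^{(n)},\dots,S_b^{(n)}).$$
Both $\bar S$ and $\bar C$ lie in $L^p$. For large $n_0$, dominated convergence shows that
$$\bar C-\min(K_0,\underline A_1+\dots+\underline A_b) \tag{6}$$
has negative mean. Since $\mathcal O$ is open, we may also assume that $\{\xi^{(n)}\in\mathcal O\text{ for all }n\ge n_0\}$ has positive probability.

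Give each trial and each descent its own independent stream of inputs. This does not change the law of a cycle. Charge each customer the cost $1+\bar S$.

We use two facts from Gut (2009, Theorems 3.3.1 and 1.5.2). A random walk with negative drift and $L^p$ increments passes below $-1$ at a time in $L^p$. A sum of i.i.d. $L^p$ variables up to a stopping time in $L^p$ belongs to $L^p$.

By Lemma 2.1(i), a descent from $V\le K_0+x$ ends no later than the passage below $-x$ of the walk with increments (6). The cost up to that passage has $L^p$ norm $O(1+x)$, by splitting it into unit passages. The first $m$ customers, and likewise each trial, leave $V$ at most $K_0$ plus the sum of their $\bar S$.

Thus the costs of successive rounds, each consisting of a trial and the following descent, are dominated by i.i.d. $L^p$ variables not depending on $n$. The initial part has a bound of the same kind. The number of rounds is at most a geometric stopping time, namely the first round whose trial succeeds for all $n\ge n_0$. A second application of the stopped sum bound completes the proof. ∎

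**Corollary 4.2.** *In (Q1)–(Q3), assume (B) for each nonparametric input. Suppose that the service times and their prior guesses have finite $p$-th moments, where $p\ge2$. Then the posterior draw and $\hat P$ satisfy (S) with $Z=Z_0^{p/2}$.*

*Proof.* Metrize weak convergence together with convergence of $E_R|S|^p$. By Proposition 4.1, for every $\epsilon>0$ there are $K$ and a neighbourhood of $P$ on which $E_R[Z_0^p;Z_0>K]\le\epsilon$. Both $Q$ and $\hat P$ lie in it with probability tending to one, by Proposition 3.1 and the law of large numbers. ∎

## 5 Posterior Normality

We return to an arbitrary stopping time $\tau$. Let $\mathcal Y$ be a countable class of cycle functionals that is Donsker under the true law of the input sequence. Let $Z$ be a cycle functional with
$$|Y|\le Z\ \ (Y\in\mathcal Y),\qquad\tau\le Z,\qquad E_PZ^2<\infty. \tag{7}$$
We include $Z$ in $\mathcal Y$. For a square integrable cycle functional $Y$, define
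$$h_Y^a(x)=\sum_{k\ge1}E_P\big[Y1\{\tau\ge k\}\mid\xi_k^a=x\big].$$
By (1) and duality, applied first to $|Y|$,
$$P^a(gh_Y^a)=E_P\Big[Y\sum_{k\le\tau}g(\xi_k^a)\Big]\ \ (g\in L^2(P^a)),\qquad\|h_Y^a\|\le2\|\tau\|\,\|Y\|. \tag{8}$$
The linear approximation to $E_QY-E_PY$ will be
$$\Lambda_n(Y)=(\lambda-\lambda_0)P^0(\dot\ell h_Y^0)+\sum_{a\ge1}(B^a-P^a)h_Y^a.$$

We begin with the maximal inequality. Let $X_i^0$ be auxiliary i.i.d. draws from $P^0$, independent of everything else. Put $X_i=(X_i^0,\dots,X_i^r)$, $\eta_i=\prod_{a\ge1}\eta_i^a$ and $D=\lfloor\sqrt n\rfloor$. With $(n)_d=n(n-1)\cdots(n-d+1)$, define
$$U(Y)=\sum_{d\le D}\frac1{(n)_d}\sum_{i_1,\dots,i_d\text{ distinct}}\eta_{i_1}\cdots\eta_{i_d}\,Y^{[d]}(X_{i_1},\dots,X_{i_d}).$$

**Lemma 5.1.** *There are constants $C_1,\gamma>0$ and a random variable $\omega\ge1$ with $\mathbb E\omega^3<\infty$, depending only on the law of $\eta_1$ and on $E_P\tau^2$, such that the following holds. Let $\mathcal G$ be a countable class of cycle functionals with square integrable envelope $\bar Z$. For $n\ge\max(4,1/\gamma)$ and $N=\lfloor\gamma n\rfloor$,*
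$$\sqrt n\,\mathbb E\sup_{Y\in\mathcal G}|U(Y)-\mathbb EU(Y)|\le C_1\Big(\mathcal R_N(\mathcal G)+\sup_{Y\in\mathcal G}\|Y\|+\sqrt n\,e^{-\gamma n^{1/4}}E_P\bar Z\Big), \tag{9}$$
*where*
$$\mathcal R_N(\mathcal G)=N^{-1/2}\,\mathbb E\sup_{Y\in\mathcal G}\Big|\sum_{j\le N}\varepsilon_j\omega_jY(\boldsymbol\xi_j)\Big|.$$
*Here the random signs $\varepsilon_j$, the copies $\omega_j$ of $\omega$, and the input sequences $\boldsymbol\xi_j\sim P^{\mathbb N}$ are all independent.*

*Proof.* **Step 1: extracting cycles.** Put $\varphi_k(e)=\min(e,\sqrt k)$ and $\mu_k=\mathbb E\varphi_k(\eta_1)\in[\mu_1,1]$. From the first $\lfloor n/2\rfloor$ observations $(X_i,\eta_i)$, form $D$ disjoint groups of size $\lfloor D/2\rfloor$. Let $g(d)$ be the product over $k\le d$ of the average of $\varphi_k(\eta_i)$ in group $k$.

Use the remaining observations, continued by fictitious independent ones, to generate $N$ cycles in succession. To obtain the $k$-th input of a cycle, read observations until one is accepted, accepting $(X_i,\eta_i)$ with probability $\varphi_k(\eta_i)/\sqrt k$. End each cycle at step $\tau\wedge D$.

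Let $\boldsymbol\xi_j$ and $(e_{jk})_k$ be the accepted inputs and weights of cycle $j$, extended to infinite sequences by the same rule with fictitious observations. Put $\tau_j=\tau(\boldsymbol\xi_j)$ and
$$\tilde U(Y)=\frac1N\sum_{j\le N}1\{\tau_j\le D\}\,g(\tau_j)\,Y(\boldsymbol\xi_j)\prod_{k\le\tau_j}\max(1,e_{jk}/\sqrt k).$$
Let $\mathcal F$ be the event that the real observations run out before the $N$ cycles end. Let $\mathcal F_d$ be the same event when the first cycle is instead run for exactly $d$ steps.

**Step 2: comparison with $U$.** Suppose for the moment that the pairs $(X_i,\eta_i)$ have an arbitrary finitely supported law $\nu$ with positive weights. An observation accepted at step $k$ then has law $\varphi_k\nu/\nu\varphi_k$ and is independent of the number of readings it required. The mean of $g(d)$ is $\prod_{k\le d}\nu\varphi_k$, which cancels these normalizing constants.

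The cycles, together with their numbers of readings, are i.i.d., and $\varphi_k(e)\max(1,e/\sqrt k)=e$. Consequently
$$\mathbb E_\nu[\tilde U(Y);\mathcal F^c]=\sum_{d\le D}\mathbb P_\nu(\mathcal F_d^c)\int e_1\cdots e_d\,Y^{[d]}\,d\nu^{\otimes d}.$$
Since $\mathcal F_d$ does not involve the first $\lfloor n/2\rfloor\ge D$ observations, this is also the mean of
$$U'(Y)=\sum_{d\le D}\eta_1\cdots\eta_d\,Y^{[d]}(X_1,\dots,X_d)\,1_{\mathcal F_d^c}.$$

After the acceptance decisions are integrated out, $\tilde U(Y)1_{\mathcal F^c}$ and $U'(Y)$ are functions of $n$ observations with equal means under every such $\nu$. Their symmetrizations therefore coincide (Halmos, 1946). Indeed, the mean is a homogeneous polynomial in the masses of $\nu$, and its coefficients determine the symmetrization.

Return to the actual law, and let $\mathcal S$ be the $\sigma$-field of the unordered $n$ pairs. Without the indicators $1_{\mathcal F_d^c}$, the symmetrization of $U'(Y)$ is $U(Y)$. The above computation, with $\mathcal F$ and $\mathcal F_d$ in place of their complements, bounds the omitted terms. Thus
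$$\mathbb E\sup_{\mathcal G}\big|U(Y)-\mathbb E[\tilde U(Y)\mid\mathcal S]\big|\le2E_P\bar Z\,\max_{d\le D}\mathbb P(\mathcal F_d). \tag{10}$$

**Step 3: the observations rarely run out.** The number of readings at step $k$ is geometric with mean at most $\sqrt k/\mu_1$. A geometric variable with mean $y$ has moment generating function at most $e^{2ty}$ when $0\le ty\le1/2$.

Take $t=\mu_1/(2D^{3/2})$. The readings for a cycle of $d\le D$ steps then have moment generating function at most $\exp((d/D)^{3/2})\le1+2(d/D)^{3/2}$. With $\gamma=\mu_1/(16E_P\tau^2)$, Markov's inequality gives
$$\mathbb P(\mathcal F_d)\le\exp\Big(1+\frac{2NE_P\tau^2-\mu_1n/4}{D^{3/2}}\Big)\le e^{1-\gamma n^{1/4}}. \tag{11}$$

**Step 4: fluctuations.** Under the actual law, $X_i$ and $\eta_i$ are independent. So the $\boldsymbol\xi_j$ have law $P^{\mathbb N}$ and are independent of $g$ and of the accepted weights. Put $\omega_j=\prod_{k\ge1}\max(1,e_{jk}/\sqrt k)$. Then
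$$\mathbb E\omega_j^3\le\exp\Big(\mu_1^{-1}\sum_k\mathbb E[\eta_1^3;\eta_1^2>k]\Big)\le\exp(\mathbb E\eta_1^5/\mu_1)<\infty.$$

Let $\bar g(d)=g(d)/(\mu_1\cdots\mu_d)\ge g(d)$ and $C_0=\mathbb E\eta_1^2/\mu_1^2$. The sequence $\bar g$ is a mean-one martingale with
$$\mathbb E\bar g(D)^2\le(1+C_0/\lfloor D/2\rfloor)^D\le e^{3C_0}.$$
By Doob's inequality, $\mathbb E\max_d\bar g(d)$ is bounded. Symmetrization given $g$ and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) yield
$$\mathbb E\sup_{\mathcal G}\big|\tilde U(Y)-\mathbb E[\tilde U(Y)\mid g]\big|\le2\,\mathbb E\max_d\bar g(d)\cdot N^{-1/2}\mathcal R_N(\mathcal G). \tag{12}$$

It remains to treat
$$\mathbb E[\tilde U(Y)\mid g]-\mathbb EU(Y)=\sum_{d\le D}(\bar g(d)-1)E_P[Y;\tau=d] \tag{13}$$
after conditioning on $\mathcal S$. Now $\mathbb E[\bar g(d)\mid\mathcal S]$ is the U-statistic with kernel $\prod_{k\le d}\varphi_k(\eta_k)/\mu_k$. Let $O$ be the size of the intersection of two independent uniform $d$-subsets of $\{1,\dots,n\}$. The second moment of this U-statistic is at most
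$$\mathbb EC_0^O\le(1+C_0d/n)^d\le1+e^{C_0}d^2/n.$$
By Cauchy–Schwarz, the conditional expectation of (13) given $\mathcal S$ therefore has expected supremum at most
$$\sup_{\mathcal G}\|Y\|\,\big(e^{C_0}E_P\tau^2/n\big)^{1/2}.$$
Combining this with (10)–(12) and Jensen's inequality proves (9). ∎

Next, given the data and the weights, simulate inputs from $P^0\otimes B^1\otimes\dots\otimes B^r$ by drawing indices with probabilities $w_i^a$. Let $T(Y)$ be the expectation of $Y$ restricted to the event that $\tau\le D$ and no index is used twice in the same component up to time $\tau$.

Let $\mathcal D$ be generated by the $r$ unordered samples $\{(X_i^a,w_i^a)\}_{i\le n}$. Given $\mathcal D$, they are independently and uniformly ordered. Moreover, $\sum_i\eta_i^a$ is independent of $w^a$. Its $d$-th moment $\kappa_d$ is $n(n+1)\cdots(n+d-1)$ for exponential weights and $n^d$ for constant weights. It follows that
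$$T(Y)=\mathbb E[U(\pi_nY)\mid\mathcal D],\qquad\mathbb ET(Y)=E_P[\pi_nY],\qquad\pi_n=\Big(\frac{(n)_\tau}{\kappa_\tau}\Big)^r1\{\tau\le D\}. \tag{14}$$

We have $0\le1-\pi_n\le\min(1,r\tau^2/n)\le\tau\sqrt{r/n}$. By dominated convergence, every square integrable $Y$ satisfies
$$\sqrt n\,E_P[|Y|(1-\pi_n)]\to0. \tag{15}$$
By (14), Jensen's inequality and contraction, the right side of (9) also bounds
$$\sqrt n\,\mathbb E\sup_{Y\in\mathcal G}\big|T(\chi Y)-E_P[\pi_n\chi Y]\big| \tag{16}$$
for every nonrandom cycle functional $\chi$ with $|\chi|\le1$, which may depend on $n$.

Put $\mathcal Y_\delta=\{Y-Y':Y,Y'\in\mathcal Y,\ \|Y-Y'\|<\delta\}$. The class $\mathcal Y$ is totally bounded in $L^2$. The Donsker property and the multiplier inequality (van der Vaart and Wellner, 1996, Lemmas 2.3.6, 2.3.11 and 2.9.1) give
$$\sup_N\mathcal R_N(\mathcal Y)<\infty,\qquad\lim_{\delta\downarrow0}\limsup_N\mathcal R_N(\mathcal Y_\delta)=0. \tag{17}$$
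Asymptotic equicontinuity below refers to $\|\cdot\|$.

**Lemma 5.2.** *The process $\sqrt n(T(Y)-E_PY)$, $Y\in\mathcal Y$, is asymptotically equicontinuous. For each $Y\in\mathcal Y$,*
$$T(Y)-E_PY=\sum_{a\ge1}(B^a-P^a)h_Y^a+o_{\mathbb P}(n^{-1/2}).$$

*Proof.* Equicontinuity follows from (15)–(17).

For the expansion, first let $Y$ be square integrable and vanish on $\{\tau>d\}$, with $d$ fixed. Put $f=\eta_1\cdots\eta_\tau Y(X_1,X_2,\dots)$. By (14), $T(Y)=\mathbb E[f\mid\mathcal D]+O_{\mathbb P}(1/n)$.

Conditioning $f$ on the $r$ unordered samples $\{(X_i^a,\eta_i^a)\}$ gives an $r$-sample U-statistic of fixed degree. The variable $f1\{\tau<k\}$ is independent of observation $k$, and
$$\mathbb E[f1\{\tau\ge k\}\mid X_k^a=x,\ \eta_k^a=e]=e\,E_P[Y1\{\tau\ge k\}\mid\xi_k^a=x].$$
By the Hoeffding decomposition, the U-statistic therefore equals
$$E_PY+\sum_{a\ge1}\frac1n\sum_i\big(\eta_i^ah_Y^a(X_i^a)-P^ah_Y^a\big)$$
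up to $O(1/n)$ in $L^2$. Conditioning on $\mathcal D$ replaces $\eta_i^a/n$ by $w_i^a$, which proves the expansion in this case.

For general $Y$, consider $Y'=Y1\{\tau>d\}$. By (8), (15) and (16) with $\mathcal G=\{Y'\}$, both $T(Y')-E_PY'$ and its linear term have $L^1$ norm at most $n^{-1/2}(\mathrm{const}\cdot\|Y'\|+o(1))$. Let $n\to\infty$ and then $d\to\infty$. ∎

The arrival rate enters through the likelihood ratio $L=\prod_{k\le\tau\wedge D}(1+u_\lambda(\xi_k^0))$.

**Lemma 5.3.** *Let $Q$ be admissible. For every $\epsilon>0$,*
$$T\big(Z|L-1|1\{|L-1|>\epsilon\}\big)=o_{\mathbb P}(n^{-1/2}), \tag{18}$$
*and*
$$\sup_{Y\in\mathcal Y}\big|T(YL)-T(Y)-(\lambda-\lambda_0)P^0(\dot\ell h_Y^0)\big|=o_{\mathbb P}(n^{-1/2}).$$

*Proof.* Since $\lambda$ is independent of $T$, it suffices to consider deterministic sequences with $\lambda-\lambda_0=O(n^{-1/2})$. Write $u=u_\lambda$, and let $L_k$ be the product stopped at $k\wedge\tau$. Then
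$$L-1-\sum_{k\le\tau\wedge D}u(\xi_k^0)=\sum_{k\le\tau\wedge D}(L_{k-1}-1)u(\xi_k^0).$$
By orthogonality of martingale increments, the right side has norm at most $\sqrt D\,\|u\|\,\|L-1\|$, and the sum on the left has norm at most $\|u\|\sqrt{E_P\tau}$. Since $\sqrt D\,\|u\|\to0$, we obtain $\|L-1\|=O(n^{-1/2})$, and the right side is $o(n^{-1/2})$ in $L^2$.

The mean of the left side of (18) is at most $\|L-1\|\,\|Z1\{|L-1|>\epsilon\}\|=o(n^{-1/2})$. This proves (18).

Apply (16) with $\chi=\epsilon^{-1}(L-1)1\{|L-1|\le\epsilon\}$, use (17) and the last bound, and let $\epsilon\downarrow0$. Uniformly in $Y$, this gives
$$T(Y(L-1))=E_P[\pi_nY(L-1)]+o_{\mathbb P}(n^{-1/2}).$$
As $\|Z(1-\pi_n)\|\to0$, the expectation equals $E_P[Y\sum_{k\le\tau}u(\xi_k^0)]+o(n^{-1/2})$ uniformly in $Y$. Now use (8) and (3). ∎

We now pass from $B^a$ to $Q^a$. Define functions $\rho^a,\tilde\rho^a$ with values in $[0,1]$ by
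$$Q^a\wedge B^a=(1-\rho^a)B^a=(1-\tilde\rho^a)Q^a.$$
By (4),
$$B^a\rho^a=Q^a\tilde\rho^a=o_{\mathbb P}(n^{-1/2}),\qquad B^a(\rho^a)^2+Q^a(\tilde\rho^a)^2\le4d_H^2(Q^a,B^a)=O_{\mathbb P}(1/n). \tag{19}$$

Generate each draw from $Q^a$ together with a label. With probability $w_i^a(1-\rho^a(X_i^a))$, the draw is $X_i^a$ and has label $i$. Otherwise it comes from the remaining part of $Q^a$ and has label $0$. Given the value $x$, label $0$ has probability $\tilde\rho^a(x)$.

Let $\Gamma$ be the event that $\tau\le D$ and that, in each component, the labels up to time $\tau$ are nonzero and distinct.

**Lemma 5.4.** *For admissible $Q$,*
$$\sup_{Y\in\mathcal Y}\big|E_Q[Y;\Gamma]-T(YL)\big|=o_{\mathbb P}(n^{-1/2}).$$
*If (S) holds, then also $E_Q[Z;\Gamma^c]=o_{\mathbb P}(n^{-1/2})$.*

*Proof.* We have $E_Q[Y;\Gamma]=T(YLJ)$, where $J=\prod_{a\ge1}\prod_{k\le\tau}(1-\rho^a(\xi_k^a))$. Since $L\le2+2|L-1|1\{|L-1|>1\}$, by (18) it suffices to show that $T(Z(1-J))=o_{\mathbb P}(n^{-1/2})$.

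In the simulation defining $T$, let $\sigma$ be the minimum of $\tau$ and the first time an index is repeated. Observations with distinct indices are independent. After averaging over the data, the probability of $\{\sigma\ge k\}$ is therefore at most the true probability of $\{\tau\ge k\}$. Hence the conditional second moment of $\sigma$ is $O_{\mathbb P}(1)$.

Put $\Psi=\sum_a\sum_{k\le\tau}\rho^a(\xi_k^a)\ge1-J$. On the event defining $T$ we have $\sigma=\tau$. So (1) and (19) give $T(\Psi)=o_{\mathbb P}(n^{-1/2})$ and $T(\Psi^2)=O_{\mathbb P}(1/n)$. For every $K$,
$$T(Z\Psi)\le K\,T(\Psi)+T(Z^21\{Z>K\})^{1/2}\,T(\Psi^2)^{1/2}. \tag{20}$$
Since $\mathbb ET(Z^21\{Z>K\})\le E_P[Z^2;Z>K]$, the first assertion follows on letting $n\to\infty$ and then $K\to\infty$.

Now assume (S), so that $E_Q\tau^2=O_{\mathbb P}(1)$. The analogue of (20) for $E_Q$ shows that $E_Q[Z\Psi]=o_{\mathbb P}(n^{-1/2})$ for any $\Psi\ge0$ with
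$$E_Q\Psi=o_{\mathbb P}(n^{-1/2}),\qquad E_Q\Psi^2=O_{\mathbb P}(1/n).$$
We apply this to the three ways in which $\Gamma$ can fail.

- If $\tau>D$, take $\Psi=1\{\tau>D\}$. Its mean is at most $E_Q\tau^2/n$.
- If a label is zero, condition on the inputs and take $\Psi=\sum_a\sum_{k\le\tau}\tilde\rho^a(\xi_k^a)$. The two bounds follow from (1) and (19).
- If a nonzero label is repeated, let $\Psi$ be the indicator of this event.

In the last case write $I_k^a$ for the labels and set $w_0^a=0$. Given the past, a repetition in component $a$ at step $k$ has probability at most $\sum_{j<k}w^a_{I_j^a}$. By (1) and Cauchy–Schwarz,
$$E_Q\Psi\le\sum_aE_Q\Big[\tau\sum_{j\le\tau}w^a_{I_j^a}\Big]\le2E_Q\tau^2\sum_a\Big(\sum_i(w_i^a)^3\Big)^{1/2}=O_{\mathbb P}(1/n).\qquad∎$$

We can now state the main theorem. Put
$$\psi_Y(x)=\lambda_0^2\,P^0(\dot\ell h_Y^0)\,\dot\ell(x^0)+\sum_{a\ge1}\big(h_Y^a(x^a)-P^ah_Y^a\big).$$
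Let $\mathbb G$ be the centred Gaussian process with covariance $P(\psi_Y\psi_{Y'})$. Write $d_{BL}$ for the bounded Lipschitz distance, with outer expectations where necessary.

**Theorem 5.5.** *Let $\mathcal Y\ni Z$ be a countable Donsker class of cycle functionals satisfying (7).*

*(i) Let $Q$ be admissible, and consider the expansion*
$$E_QY-E_PY=\Lambda_n(Y)+o_{\mathbb P}(n^{-1/2}). \tag{21}$$
*It holds for every $Y\in\mathcal Y$, with $\sqrt n(E_QY-E_PY)$ asymptotically equicontinuous, if and only if it holds for $Y=Z$. Condition (S) is sufficient for this.*

*(ii) Let the posterior draw $Q$ be admissible. Suppose that both $Q$ and $\hat P$ satisfy (S), or merely (21) for $Y=Z$. Then $\mathbb G$ has a tight version in $\ell^\infty(\mathcal Y)$, and*
$$\sqrt n\,(E_{\hat P}Y-E_PY)_{Y\in\mathcal Y}\rightsquigarrow\mathbb G,$$
$$d_{BL}\Big(\mathcal L\big[\sqrt n\,(E_QY-E_{\hat P}Y)_{Y\in\mathcal Y}\mid\text{data}\big],\ \mathcal L[\mathbb G]\Big)\to0\quad\text{in probability}.$$

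*Proof.* (i) By Lemmas 5.2–5.4 and (8), the expansion and equicontinuity hold with $E_Q[Y;\Gamma]$ in place of $E_QY$. This does not use (S). By positivity,
$$\sup_{Y\in\mathcal Y}\big|E_QY-E_Q[Y;\Gamma]\big|\le E_Q[Z;\Gamma^c]=E_QZ-E_PZ-\Lambda_n(Z)+o_{\mathbb P}(n^{-1/2}).$$
This proves the equivalence. The sufficiency of (S) is the second part of Lemma 5.4.

(ii) Apply (i) to $\hat P$. The central limit theorem gives finite-dimensional convergence to $\mathbb G$. Equicontinuity and total boundedness give weak convergence and tightness.

Subtracting the expansions for $Q$ and $\hat P$ yields
$$E_QY-E_{\hat P}Y=(\lambda-\hat\lambda)P^0(\dot\ell h_Y^0)+\sum_{a\ge1}(B^a-\hat P^a)h_Y^a+o_{\mathbb P}(n^{-1/2}).$$
The displayed terms are conditionally independent. Section 3.1 and the central limit theorem for the Bayesian bootstrap (Præstgaard and Wellner, 1993) give conditional finite-dimensional convergence to $\mathbb G$.

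The difference process is asymptotically equicontinuous under the joint law. By Markov's inequality it is also conditionally so, in probability. Approximation on finite $\delta$-nets of $\mathcal Y$ completes the proof. ∎

For the queueing models, the hypotheses reduce to moments of the service times.

**Theorem 5.6.** *Consider (Q1), (Q2) or (Q3), with a Gamma prior on the rate of Poisson arrivals and beta-Stacy priors satisfying (B) on the nonparametric inputs. Suppose that the service times and their prior guesses have finite second moments.*

*(i) There is a tight centred Gaussian process $\mathbb Z$ in $\ell^\infty(\mathbb R^{d_0})$ such that $\sqrt n(F_{\hat P}-F_P)\rightsquigarrow\mathbb Z$ and*
$$d_{BL}\Big(\mathcal L\big[\sqrt n(F_Q-F_{\hat P})\mid\text{data}\big],\ \mathcal L[\mathbb Z]\Big)\to0\quad\text{in probability}.$$
*It is given by $\mathbb Z(t)=\mathbb G\big(Y_{1\{\cdot\le t\}}-F_P(t)Y_1\big)/E_PY_1$.*

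*(ii) Suppose $\mathbb Z\not\equiv0$. Let $0<\alpha<1$, and let $z_n$ be the posterior $(1-\alpha)$-quantile of $\|F_Q-F_{\hat P}\|_\infty$. Then*
$$\mathbb P\big(\|F_{\hat P}-F_P\|_\infty\le z_n\big)\to1-\alpha.$$

*(iii) If the service times and their prior guesses have finite moments of order $2q+2$, with $q>0$, the two limit statements in (i) also hold for the $q$-th stationary moment of the waiting or sojourn time.*

*(iv) For a stable FCFS M/G/1 queue with $E_PS^2=\infty$, conclusion (i) is false.*

*Proof.* Define the finite measure $\nu=E_P[\tau\sum_{m<k\le\tau}\delta_{W_k}]$. By Cauchy–Schwarz, $\|Y_f-Y_{f'}\|^2\le\nu(f-f')^2$, and $f\mapsto Y_f$ preserves order. Lower orthants have polynomial bracketing numbers in $L^2(\nu)$. Hence
$$\mathcal Y=\{Y_{1\{\cdot\le t\}}:t\in\mathbb Q^{d_0}\}\cup\{Y_1,Z_0\}$$
is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.6). Proposition 4.1 and Corollary 4.2 verify the other hypotheses of Theorem 5.5 with $Z=Z_0$.

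For $R=Q$ and $R=\hat P$,
$$\theta_f(R)-\theta_f(P)=\frac{E_R[Y_f-\theta_f(P)Y_1]}{E_RY_1},$$
and $E_RY_1\to E_PY_1>0$ in probability. This proves (i) for rational $t$. Distribution functions are continuous from above, so restriction to rational $t$ preserves supremum distances, and (i) follows.

The norm of a nonzero tight centred Gaussian element has a continuous distribution function that is strictly increasing on $[0,\infty)$. Thus $\sqrt n\,z_n$ converges in probability to the $(1-\alpha)$-quantile of $\|\mathbb Z\|_\infty$, which gives (ii).

For (iii), every waiting or sojourn time in a cycle is at most $Z_0$. Use the envelope $Z_0^{q+1}$ and Corollary 4.2 with $p=2q+2$.

For (iv), we have $F_P(0)=1-\lambda_0E_PS$, and $F_{\hat P}(0)=1-\hat\lambda\bar S_n$ with probability tending to one, where $\bar S_n$ is the sample mean. Conclusion (i) would make $\sqrt n(\bar S_n-E_PS)$ tight, and this forces $E_PS^2<\infty$. ∎

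**Remark 2.** The failure in (iv) also affects the posterior. For a Dirichlet prior whose guess has a finite mean,
$$E_QS-E_PS=\frac{\sum_i\eta_i(S_i-E_PS)+O_{\mathbb P}(1)}{\sum_i\eta_i+O_{\mathbb P}(1)}.$$
So the posterior of $F_Q(0)$ does not contract at rate $n^{-1/2}$ when the variance is infinite.

**Remark 3.** Theorem 5.5 cannot rest on assumptions about the true cycle alone. Consider an M/G/1 server that stops forever when two service times in a busy period coincide. Under a continuous service law it behaves like the ordinary queue. Under $\hat P$ or a discrete posterior draw it eventually stops. Condition (S) excludes such behaviour.

**Remark 4.** Inference through the inputs is asymptotically at least as precise as averaging the outputs of $n$ customers. Suppose the cycles are i.i.d. with $Y_1=\tau$, and put $Y=(Y_f-\theta_f(P)\tau)/E_P\tau$. By (8) and Wald's second identity,
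$$\|\psi_Y\|^2=E_P\Big[Y\sum_{k\le\tau}\psi_Y(\xi_k)\Big]\le\|Y\|\,\|\psi_Y\|\sqrt{E_P\tau}.$$
The variance of the limiting posterior is therefore at most $E_P(Y_f-\theta_f(P)\tau)^2/E_P\tau$. This is the variance in the central limit theorem for $n^{-1}\sum_{k\le n}f(W_k)$. The argument is a form of the sequential information inequality of Wolfowitz (1947).

All limits above concern a fixed stable system and uncensored samples. Posterior convergence is proved in probability, and no almost sure version is claimed.
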